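# When Does the Instrumental Variable Quantile Regression Game Have a Unique Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaido and Wüthrich (2021) compute instrumental variable quantile regression (IVQR) estimates as equilibria of a game between quantile regressions. We ask when the true parameter is the only equilibrium, whatever covariates are included. The absence of defiers is not enough, even in a correctly specified randomized trial. We give a condition on the first stage and on effect heterogeneity that guarantees uniqueness, and we prove that it is also necessary when the treatment is interacted with the covariates. In a balanced trial with complier share at least $\kappa$, the condition says that treatment changes the spread of the outcome by a factor between $1-\kappa$ and $1/(1-\kappa)$. This interval cannot be widened, even in models without interactions. The condition also leads to globally convergent algorithms.

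## 1. Introduction

The linear IVQR model of Chernozhukov and Hansen (2005, 2006) is usually estimated by making a quantile residual uncorrelated with the covariates and instruments. Kaido and Wüthrich (2021, henceforth KW) assign these equations to players who each run a quantile regression (QR), and they compute the resulting Nash equilibrium. The approach is useful only if the equilibrium found is the causal parameter.

KW show in their Appendix C.2.1 that, with a binary treatment and instrument and no covariates, the truth is locally stable if there are compliers and no defiers. Their method, however, is designed for applications with many covariates. This paper asks what one must know about the instrument and the treatment effects to be sure that the game has a unique equilibrium *for every set of covariates*.

The absence of defiers does not suffice. One irrelevant covariate can make the truth a repelling fixed point in a randomized trial. With two covariates, the best-response iteration can converge to an effect of the wrong sign.

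Our main result characterizes when spurious equilibria are impossible. In its simplest form, the condition asks for a rescaled instrument $\tilde Z$ with two properties:

- whenever the treatment is known to lie in a halfspace, the conditional mean of $\tilde Z$ lies in that halfspace too;
- the structural quantile planes do not cross when extrapolated to these conditional means.

This *halfspace condition* covers discrete, continuous and multivariate treatments, and it does not involve the distribution of the covariates. It guarantees uniqueness (Theorem 1). For fully interacted models, its general form is necessary as well (Theorem 2). For a binary treatment it reduces to an explicit trade-off between compliance and heterogeneity, which is sharp even without interactions (Theorem 3).

The condition also has computational consequences. With one endogenous regressor and a large enough shift in KW's reparametrization, their iteration converges from every starting value (Theorem 4). With $p$ endogenous regressors, $O(p^2\log N)$ QRs yield an estimator with the usual limit distribution (Theorem 5).

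### 1.1 Literature

The closest results are sufficient conditions on the Jacobian of the moment function. Chernozhukov and Hansen (2006, Theorem 2) require full rank on the whole parameter space and a simply connected image. KW (Proposition 2) require a contraction. Chernozhukov and Hansen (2013) give further Jacobian conditions. All of these must be verified anew for each specification, and they are not known to be necessary.

Alejo, Galvao and Montes-Rojas (2023) study the local rank condition. De Castro, Galvao, Kaplan and Liu (2019) prove local identification and assume global identification. Completeness conditions, as in Chernozhukov and Hansen (2005) and Beyhum, Tedesco and Van Keilegom (2024), concern the conditional moment restriction. That restriction can identify a parameter when the estimating equations do not (Domínguez and Lobato, 2004). To our knowledge, no necessary and sufficient condition or sharp compliance threshold for the IVQR equations has been given before. Our question is similar in spirit to the one Blandhol, Bonney, Mogstad and Torgovitsky (2022) ask about covariates in two-stage least squares.

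Minimizing the IVQR GMM criterion is NP-hard in general (Zhu, 2018). We show that the halfspace condition implies an inequality of the type introduced by Minty (1967), called variational stability in game theory (Mertikopoulos and Zhou, 2019). Ellipsoid methods for such problems are known (Lüthi, 1985; Anagnostides, Farina, Sandholm and Zhang, 2025). Our contribution on the computational side is to show that IVQR has this structure.

### 1.2 Organization of the Paper

Section 2 describes the model and the game. Section 3 contains the identification results. Sections 4 and 5 treat population and sample algorithms, and Section 6 concludes. Proofs are in the appendix.

## 2. Setup and Model

We observe an outcome $Y$, a treatment $D\in\mathbb R^k$, an instrument $Z\in\mathbb R^k$, and covariates $X$ that include a constant. The treatment is interacted with a subvector $W$ of $X$ that also includes the constant. The regressors and instruments are
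$$R=(X',(D\otimes W)')',\qquad Q=(X',(Z\otimes W)')',$$
so there are $p=k\dim W$ endogenous regressors. The model is *additive* if $W=1$ and *fully interacted* if $W=X$.

We write $\bar v=(1,v')'$ and identify an affine function with its coefficient vector, so that $g(d)=g'\bar d$. Fix $\tau\in(0,1)$.

**Assumption 1.**

1. $Y=q(D,X,U)$, where $U$ is uniform on $(0,1)$ and independent of $(X,Z)$. The function $q(d,x,u)$ is affine in $d$. It is strictly increasing in $u$ for $d$ in the support of $D$.
2. $q(d,x,\tau)=x'\beta^*+(d\otimes w)'\alpha^*$.
3. $(D,X,Z)$ is bounded and $E[RR']$ is nonsingular. The density of $Y$ given $(D,X,Z)$ is uniformly bounded, continuous and positive on $\mathbb R$.

The representation in part 1 follows from rank similarity (Chernozhukov and Hansen, 2005, Theorem 1). Part 2 requires linearity in the covariates only at level $\tau$. With $\theta=(\beta',\alpha')'$, the estimating equations are
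$$\Psi(\theta):=E\big[Q\,(1\{Y\le R'\theta\}-\tau)\big]=0 .$$

In the game of KW, player 1 chooses $\beta$. Her best response $L(\alpha)$ is the population QR coefficient of $Y-(D\otimes W)'\alpha$ on $X$. It sets the first block of $\Psi$ to zero, and under Assumption 1 it is unique and continuously differentiable. Each other player chooses one coordinate of $\alpha$ by a weighted QR that sets one further coordinate of $\Psi$ to zero.

The equilibria are the zeros of $\Psi$ (KW, Proposition 1). They are also the population solutions of inverse QR and of just-identified GMM. We call an equilibrium other than $\theta^*$ *spurious*. Equivalently, the equilibria correspond to the zeros of
$$S(\alpha):=E\big[(Z\otimes W)\,(1\{Y\le X'L(\alpha)+(D\otimes W)'\alpha\}-\tau)\big].$$

Suppose that $p=1$ and $D,Z\in[0,1]$. To obtain valid QR weights, KW replace $D$ by $D+c$ with $c>0$; their application uses $c=1$. One round of best responses then maps $\alpha$ to $M(\alpha)=\alpha+y$, where $y$ is the unique zero of the increasing function
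$$\Gamma(\alpha,y):=E\big[Z\,(1\{Y\le X'L(\alpha)+D\alpha+(D+c)y\}-\tau)\big].$$
Their contraction algorithm iterates $M$.

## 3. Identification

### 3.1 The Absence of Defiers Is Not Enough

**Example 1.** Let $\tau=1/2$ and $Y=(1+4D)V$ with $V\sim N(0,1)$. Let $Z$ be a fair coin, and let $X_1$ take the values $0,1,2$ with probabilities proportional to $45,12,5$. These three variables $V,Z,X_1$ are independent. Set $D=1$ if $X_1=0$, $D=0$ if $X_1=1$, and $D=Z$ if $X_1=2$. There are compliers and no defiers in the sense of Imbens and Angrist (1994), and the additive model holds at every quantile.

Include $X_1$ as a covariate. The density $f$ of $Y$ at zero is proportional to $5$ when $D=0$ and to $1$ when $D=1$. The $f$-weighted least squares fit of $D$ on $(1,X_1)$ is $\hat D=5/6-7X_1/12$. Implicit differentiation gives
$$S'(\alpha^*)=E[fZ(D-\hat D)]\ \propto\ \tfrac{45}{2}\cdot\tfrac16-\tfrac{12}{2}\cdot\tfrac54+\tfrac52\cdot\tfrac43=-\tfrac5{12}.$$
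Hence $M'(\alpha^*)=1-S'(\alpha^*)/E[fZ(D+c)]>1$ for every $c$, and the truth is repelling. By continuity, this remains so if every cell contains a few compliers.

### 3.2 The Halfspace Condition

We describe the researcher's knowledge by two objects.

- A compact convex set $\mathcal N\subset\mathbb R^k$.
- A nonempty family $\mathcal F$ of *first stages*. These are distributions $F$ of $(D,Z)$ under which $D\in\mathcal N$, $Z$ is bounded, and $E_F[\bar Z\bar D']$ is nonsingular.

Define the *spread* $s_{x,u}(d):=q(d,x,u)-q(d,x,\tau)$, which is affine in $d$.

**Assumption 2.**

1. The distribution of $(D,Z)$ given $(X,U)$ belongs to $\mathcal F$ almost surely.
2. $(u-\tau)\,s_{x,u}(d)>0$ for all $d\in\mathcal N$, all $x$ and all $u\ne\tau$.

Part 1 allows the first stage to vary arbitrarily within $\mathcal F$. Part 2 limits effect heterogeneity. Quantile planes with different slopes must cross somewhere, and part 2 says that none crosses the $\tau$-th plane inside $\mathcal N$. With constant effects it holds for every $\mathcal N$.

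Let $m_F(g):=E_F[\bar Z\,1\{g(D)>0\}]$ and $\mathcal C:=\{\lambda\bar\zeta:\lambda\ge0,\ \zeta\in\mathcal N\}$.

**Definition.** A nonsingular $(k+1)\times(k+1)$ matrix $\Lambda$ is a *certificate* for $(\mathcal F,\mathcal N)$ if, for every $F\in\mathcal F$ and every affine $g$,
$$\Lambda m_F(g)\in\mathcal C\qquad\text{and}\qquad g'\Lambda m_F(g)\ge0. \tag{H}$$
It is *affine* if $\Lambda\bar Z=(1,\tilde Z')'$ with $\tilde Z=a_0+AZ$.

For an affine certificate, (H) says that
$$E_F[\tilde Z\mid D\in H]\in \operatorname{cl}(H)\cap\mathcal N$$
for every open halfspace $H$ of positive probability. In ordinary QR this holds with $\tilde Z=D$. A noisy instrument must be stretched before its conditional means reach $H$, and the stretched means must stay in $\mathcal N$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\Lambda$ is a certificate. Suppose also that $\Lambda$ is affine or that $W=X$. Then there is a nonsingular matrix $\mathbf A$ such that*
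$$(\theta-\theta^*)'\mathbf A\,\Psi(\theta)>0\qquad\text{for all }\theta\ne\theta^*. \tag{3.1}$$
*In particular, $\theta^*$ is the only equilibrium. If $\Lambda$ is affine, then also*
$$(\alpha-\alpha^*)'(A\otimes I)\,S(\alpha)>0\qquad\text{for all }\alpha\ne\alpha^*. \tag{3.2}$$

The theorem places no restriction on the Jacobian of $\Psi$, the parameter space, or the number of covariates. For the converse we need a mild nondegeneracy condition.

**Assumption 3.** If $v\ne0$ and $h$ are affine functions such that $v(D)E_F[h(Z)\mid D]=0$ almost surely under every $F\in\mathcal F$, then $h=0$.

This holds if $D$ has a Lebesgue density under some $F\in\mathcal F$. For a binary treatment, it holds if neither $E_F[Z\mid D=0]$ nor $E_F[Z\mid D=1]$ is constant over $\mathcal F$.

**Theorem 2.** *Under Assumption 3, the following statements are equivalent.*

*(i) Every fully interacted model that satisfies Assumptions 1 and 2 has a unique equilibrium.*

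*(ii) The pair $(\mathcal F,\mathcal N)$ has a certificate.*

*If they fail, a spurious equilibrium occurs in such a model with finitely supported covariates in which $q(d,x,u)$ is linear in $\bar d\otimes x$ at every quantile.*

Thus, whenever uniqueness is guaranteed for all covariates, the stronger property (3.1) is guaranteed too.

**Remark 3.1.** Let $D$ be binary and leave heterogeneity unrestricted, so that $\mathcal N=[0,1]$. Then (H) forces $\Lambda E_F[\bar Z\mid D=d]$ to be proportional to $(1,d)'$ for $d=0,1$. Both conditional means of $Z$ must therefore be constant over $\mathcal F$. By Theorem 2, any two first stages that differ in both means can be combined to produce a spurious equilibrium, however strong each of them is.

### 3.3 Binary Treatments

Let $D\in\{0,1\}$ and $Z\in[0,1]$. Suppose that, for constants $0<a<b<1$,
$$E[Z\mid D=0,X,U]\le a<E[Z\mid X]<b\le E[Z\mid D=1,X,U]. \tag{3.3}$$
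Given $(D,X)$, the rank $U$ is a one-to-one function of $Y$, so (3.3) is a statement about observables. Define the *spread ratio*
$$\rho(x,u):=\frac{q(1,x,u)-q(1,x,\tau)}{q(0,x,u)-q(0,x,\tau)},\qquad u\neq\tau .$$

**Theorem 3.** *(i) Suppose that Assumption 1 and (3.3) hold and that, for all $x$ and $u\ne\tau$,*
$$\frac{1-b}{1-a}<\rho(x,u)<\frac ba . \tag{3.4}$$
*Then $\tilde Z=(Z-a)/(b-a)$ defines an affine certificate. The equilibrium is unique for every $X$ and $W$.*

*(ii) Let $\pi\in(a,b)$, and let $\rho_0>0$ lie outside the closure of the interval in (3.4). There is a model that satisfies Assumption 1 and (3.3) and has the following properties.*

- *$Z$ is Bernoulli$(\pi)$ and independent of $(X,U)$, and there are no defiers.*
- *The model is additive and linear at every quantile, with two nonconstant covariates.*
- *The spread ratio lies between $1$ and $\rho_0$.*
- *There is a spurious equilibrium whose treatment effect $\alpha^\dagger$ has the opposite sign to $\alpha^*$.*

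**Corollary 1.** *Consider a trial in which $Z$ is a fair coin independent of $X$ and the complier share*
$$P(D=1\mid Z=1,X,U)-P(D=1\mid Z=0,X,U)$$
*is at least $\kappa\in(0,1)$. Under Assumption 1, the equilibrium is unique for all covariates and interactions if*
$$1-\kappa<\rho(x,u)<\frac1{1-\kappa}\qquad\text{for all }x\text{ and }u\ne\tau.$$
*Neither endpoint can be improved.*

For example, 80% compliance allows treatment to stretch or compress the outcome distribution by any factor below five. With 50% compliance, the limit is two.

### 3.4 Multi-valued and Continuous Treatments

The next result shows that certificates also exist for multivariate treatments.

**Proposition 1.** *(i) Let $D$ and $Z$ take values in the $k+1$ vertices of a simplex, with $Z$ uniform and independent of $X$. Given $(X,U)$, suppose that a share of at least $\kappa>0$ of subjects take whichever arm is assigned, while the others choose independently of $Z$. Let*
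$$\lambda=1+(k+1)(1-\kappa)/\kappa .$$
*Dilating $Z$ by $\lambda$ about the center of the simplex gives an affine certificate, with $\mathcal N$ equal to the dilated simplex.*

*(ii) Let $D=Z+V$. Suppose that $Z$ is uniform on a convex body $B=-B\subset\mathbb R^k$ and independent of $(X,U,V)$, and that $V\in B/k$. Then $\tilde Z=(1+1/k)Z$ gives an affine certificate, with $\mathcal N=(1+1/k)B$.*

In case (i), Assumption 2.2 says that the spread in each arm, divided by the average spread across arms, exceeds $1-1/\lambda$. In case (ii), $V$ may depend arbitrarily on $(X,U)$, and the quantile planes need only avoid crossing on the possible range of $D$.

## 4. Population Algorithms

Uniqueness does not by itself prevent best responses from overshooting. The shift $c$ controls this, because it acts as an inverse step size. We define $\rho(x,u)$ as in Section 3.3 also when $D$ is not binary.

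**Theorem 4.** *(i) Let $p=1$ and $D,Z\in[0,1]\subset\mathcal N$. Suppose that Assumptions 1 and 2 hold with an affine certificate whose slope is $A>0$. Suppose that $E[Z\mid X]\ge\underline\pi>0$, that $1/\bar\rho\le\rho(x,u)\le\bar\rho$, and that*
$$1+c\ge\max\{\bar\rho,\ 1/\underline\pi\}.$$
*Then the iterates of $M$ converge monotonically to $\alpha^*$ from every starting value.*

*(ii) In the model of Theorem 3(ii), there is a nondegenerate interval of starting values from which the iterates of $M$ converge to $\alpha^\dagger$ for all sufficiently large $c$.*

In the trial of Corollary 1, the choice $c=1$ is therefore globally valid if the spread ratio also lies in $[1/2,2]$. Part (ii) shows that convergence of the algorithm is no evidence that it has found the causal parameter.

## 5. Sample Algorithms and Asymptotic Theory

By (3.2), a single QR reveals a halfspace that contains $\alpha^*$. This gives a multivariate version of bisection.

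Consider an i.i.d. sample of size $N$. Let $\Psi_N$ be the sample analog of $\Psi$, let $\hat L(\alpha)$ be any sample QR solution, and let $S_N(\alpha)$ be the second block of $\Psi_N(\hat L(\alpha),\alpha)$. Let $\mathcal E_1\subset\mathbb R^p$ be the ball of radius $N$ about the origin. For $i=1,\dots,\lceil5p(p+1)\log N\rceil$, take the following steps.

1. Let $\alpha_i$ be the center of $\mathcal E_i$. Compute $S_N(\alpha_i)$, and stop if it is zero.
2. Let $\mathcal E_{i+1}$ be the smallest ellipsoid that contains
$$\{\alpha\in\mathcal E_i:(\alpha-\alpha_i)'(A\otimes I)S_N(\alpha_i)\le0\}.$$

The estimator $\hat\theta$ is the pair $(\hat L(\alpha_i),\alpha_i)$ with the smallest $\|S_N(\alpha_i)\|$. The algorithm uses $A$ only up to a positive scalar. In Theorem 3(i) and Proposition 1 one can therefore take $A=I$.

**Assumption 4.** There are an affine certificate $\Lambda$ and an $\epsilon>0$ such that (H) still holds when $\Lambda m_F(g)$ is replaced by $E_F[(\Lambda\bar Z-\epsilon\bar D)1\{g(D)>0\}]$.

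For a binary treatment, this holds with a slightly larger $\mathcal N$ whenever the strict inequalities in (3.3) and (3.4) hold uniformly; see Appendix A.

**Theorem 5.** *Suppose that Assumptions 1, 2 and 4 hold. Let $f$ be the density of $Y-R'\theta^*$ given $(D,X,Z)$. Then $J:=E[f(0)QR']$ is nonsingular, and*
$$\sqrt N(\hat\theta-\theta^*)\ \xrightarrow{d}\ N\big(0,\ \tau(1-\tau)J^{-1}E[QQ']J^{-1\prime}\big).$$

This is the limit distribution of inverse QR and of the KW estimator. The algorithm needs no consistent starting value, bandwidth or contraction property. It uses $O(p^2\log N)$ QRs. At comparable precision, nested bisection uses on the order of $(\log N)^p$ QRs, and a grid search uses at least on the order of $N^{p/2}$.

## 6. Conclusion

Whether the IVQR game has a unique equilibrium for all covariates depends on a trade-off between instrument strength and effect heterogeneity. The halfspace condition describes this trade-off exactly for fully interacted models, and it gives the sharp threshold for additive models with a binary treatment.

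The necessity results are worst-case statements. A particular design may have a unique equilibrium although the condition fails. We have not proved necessity for additive models with nonbinary treatments, where a weaker condition may suffice. The asymptotic theory keeps the dimension fixed, and the finite sample performance of the estimator in Section 5 remains to be studied.

## Appendix A. Proofs of the Results in Section 3

**Proof of Theorem 1.** Fix $h=\theta-\theta^*\ne0$. Let $\delta$ be the affine function
$$d\mapsto X'(\beta-\beta^*)+(d\otimes W)'(\alpha-\alpha^*),$$
so that $\delta(D)=R'h$. Write $s=s_{X,U}$ and $\varepsilon=s(D)=Y-R'\theta^*$, and set
$$\Delta=1\{\varepsilon\le R'h\}-1\{U\le\tau\}.$$
Since $U$ is independent of $(X,Z)$, we have $\Psi(\theta)=E[Q\Delta]$.

Let $\sigma=\operatorname{sign}(U-\tau)$ and $g=\sigma(\delta-s)$. Both are determined by $(X,U)$. Ties have probability zero, so almost surely
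$$\Delta=\sigma\,1\{g(D)>0\},\qquad \sigma\delta=g+\sigma s .$$
Hence, for any bounded random vector $T\in\mathbb R^{k+1}$,
$$E[\delta'T\Delta\mid X,U]=g'\mu+\sigma s'\mu,\qquad\text{where }\mu=E[T\,1\{g(D)>0\}\mid X,U]. \tag{A.1}$$
By Assumption 2.2, $\sigma s'\mu>0$ for every nonzero $\mu\in\mathcal C$.

Take $T=\Lambda\bar Z$. By (H), both terms in (A.1) are nonnegative. Because $\Lambda$ is nonsingular, $\mu\ne0$ whenever $P(g(D)>0\mid X,U)>0$.

It remains to see that this happens with positive probability. We have $P(R'h\ne0)>0$, the density of $\varepsilon$ is positive, and $1\{U\le\tau\}=1\{\varepsilon\le0\}$. Thus $P(\Delta\neq0)>0$, and
$$E[\delta'\Lambda\bar Z\,\Delta]>0 .$$

If $W=X$, then $\delta'\Lambda\bar Z=h'(\Lambda\otimes I)Q$, and (3.1) holds with $\mathbf A=\Lambda\otimes I$. If $\Lambda$ is affine, then $\delta'\Lambda\bar Z=\delta(\tilde Z)=h'\mathbf AQ$ with
$$\mathbf A=\begin{pmatrix}I&0\\ A_0&A\otimes I\end{pmatrix}, \tag{A.2}$$
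where $A_0$ is the matrix with $A_0X=a_0\otimes W$. This proves (3.1). Setting $\beta=L(\alpha)$ makes the first block of $\Psi$ vanish and gives (3.2). ∎

**Proof of Theorem 2.** Theorem 1 shows that (ii) implies (i). For the rest, let $\mathcal S$ be the set of affine functions that are strictly positive on $\mathcal N$. Consider the $(k+1)\times(k+1)$ matrices
$$(g+s)\,m_F(g)',\qquad F\in\mathcal F,\quad s\in\mathcal S,\quad F(g(D)=0)=0. \tag{A.3}$$
We show that a certificate exists if the convex cone they generate is not the whole space. We then show that the stated counterexample exists if it is.

*Case 1: the cone is not the whole space.* By separation, there is $\Lambda\ne0$ with
$$(g+s)'\Lambda m_F(g)\ge0 \tag{A.4}$$
for all $F,g,s$ in (A.3). Replace $g$ by $g-t$ and let $t\downarrow0$ through values that are not atoms of $g(D)$. This extends (A.4) to every affine $g$.

Letting $s\to0$ gives $g'\Lambda m_F(g)\ge0$. Scaling $s$ up gives $s'\Lambda m_F(g)\ge0$ for all $s\in\mathcal S$. The cone $\mathcal C$ is closed and convex, and its dual cone is the closure of $\mathcal S$. Therefore $\Lambda m_F(g)\in\mathcal C$, and (H) holds.

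We next show that $\Lambda$ is nonsingular. Fix $F\in\mathcal F$ and $s\in\mathcal S$, and define the bilinear form
$$\mathcal B(\delta,\gamma)=\delta'\Lambda E_F[\bar Z\,\gamma(D)/s(D)].$$
For any real $y$, we have $y=\int_0^\infty(1\{y>t\}-1\{-y>t\})\,dt$. Applying this to $y=\delta(D)/s(D)$ gives
$$\mathcal B(\delta,\delta)=\int_0^\infty\big[\delta'\Lambda m_F(\delta-ts)+(-\delta)'\Lambda m_F(-\delta-ts)\big]\,dt,$$
which is nonnegative by (A.4).

Suppose that $v'\Lambda=0$ for some $v\ne0$. Then
$$0\le\mathcal B(\delta+tv,\delta+tv)=\mathcal B(\delta,\delta)+t\,\mathcal B(\delta,v)\qquad\text{for all real }t,$$
so $\mathcal B(\delta,v)=0$ for every $\delta$. Taking $s(d)=1-e'd$ for small $e\in\mathbb R^k$, we obtain
$$E_F\big[\Lambda\bar Z\,v(D)/(1-e'D)\big]=0 .$$
Expanding in powers of $e$ shows that $\Lambda\bar Z\,v(D)$ is orthogonal to every polynomial in $D$. Since $D$ is bounded, $v(D)E_F[\Lambda\bar Z\mid D]=0$ almost surely. This holds for every $F$, so Assumption 3 implies that each row of $\Lambda$ is zero. This is a contradiction, and $\Lambda$ is a certificate.

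*Case 2: the cone is the whole space.* Choose finitely many triples $(F_j,g_j,s_j)$ as in (A.3) such that zero is interior to the convex hull of the matrices $\delta_jm_j'$. Here $\delta_j=g_j+s_j$ and $m_j=m_{F_j}(g_j)$. We build a population with one group for each $j$.

Fix a small $\xi>0$. Let $G$ be a distribution function with a bounded, continuous, positive density that is constant on $[-1,1]$, and with
$$G(0)=\tau,\qquad G(-\xi^{-2})\ge\tau-\xi,\qquad G(3)-G(2)\ge1-\tau-\xi .$$
Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. In group $j$, draw $(D,Z)\sim F_j$ independently of $U$, and set
$$q(d,X,U)=\xi V+s_j(d)\phi(V),\qquad V=G^{-1}(U).$$
This function vanishes at $U=\tau$ and is strictly increasing in $U$ for $d\in\mathcal N$. The density of $Y$ is bounded, continuous and positive.

For an affine function $\delta$, let
$$\psi_j(\delta)=E[\bar Z(1\{Y\le\delta(D)\}-\tau)\mid\text{group }j].$$
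As $\xi\to0$, the outcome is below $-1/\xi$ with probability tending to $\tau$. It is within $3\xi$ of $s_j(D)$ with probability tending to $1-\tau$. Since $g_j(D)\ne0$ almost surely, it follows that
$$\hat m_j:=\psi_j(\delta_j)\to(1-\tau)m_j .$$
On the other hand, if $|\delta|\le\xi$ on $\mathcal N$, then exactly
$$\psi_j(\delta)=\xi^{-1}G'(0)\,E_{F_j}[\bar Z\bar D']\,\delta .$$
Put $\delta_j^\circ=-\eta\,E_{F_j}[\bar Z\bar D']^{-1}\hat m_j$. Choose $\eta>0$ so small that, for every $j$, both $\|\delta_j^\circ\|\le\xi$ and $|\delta_j^\circ|\le\xi$ on $\mathcal N$. Then $\psi_j(\delta^\circ_j)=-\chi\hat m_j$, where $\chi=\eta G'(0)/\xi>0$.

For small $\xi$, zero is still interior to the convex hull of the matrices $(\delta_j-\delta_j^\circ)\hat m_j'$. So there are $\omega_j>0$ with
$$\sum_j\omega_j(\delta_j-\delta_j^\circ)\hat m_j'=0. \tag{A.5}$$
Split group $j$ at random into two cells, with probabilities proportional to $\omega_j$ and $\omega_j/\chi$. Define a random vector $\delta$ that equals $\delta_j$ on the first cell and $\delta^\circ_j$ on the second. Let $X$ be a basis, containing the constant, of the span of the group dummies and the coordinates of $\delta$.

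The fully interacted model then holds at every quantile. Assumptions 1 and 2 hold, with $\theta^*=0$. There is a $\theta\neq0$ such that $R'\theta=\delta(D)$, and we check that it is an equilibrium.

- The moment of $\bar Z$ times the $j$-th dummy is proportional to $\omega_j\hat m_j-(\omega_j/\chi)\chi\hat m_j=0$.
- The moments of $\bar Z$ times the coordinates of $\delta$ vanish by (A.5).

Hence $\Psi(\theta)=0$. ∎

**Proof of Theorem 3.** (i) Let $\mathcal F$ be the set of first stages that satisfy the inequalities in (3.3). Let
$$\mathcal N=\Big[\frac{-a}{b-a},\ \frac{1-a}{b-a}\Big],$$
which contains both $D$ and $\tilde Z$. We have $s_{x,u}(\zeta)=s_{x,u}(0)\{1+\zeta(\rho(x,u)-1)\}$. The expression in braces is positive at both endpoints of $\mathcal N$ exactly when (3.4) holds. This gives Assumption 2.2.

A half-line of positive probability contains $1$ only, $0$ only, or both points. By (3.3), the conditional mean of $\tilde Z$ is then at least $1$, at most $0$, or in $[0,1]$, respectively. In each case it lies in the half-line, which proves (H).

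If the strict inequalities hold uniformly, the same argument applies to $(\tilde Z-\epsilon D)/(1-\epsilon)$ for small $\epsilon$ and a slightly larger $\mathcal N$. This gives Assumption 4.

(ii) The relabeling $(D,Z)\mapsto(1-D,1-Z)$ maps $(a,b,\pi,\rho)$ to $(1-b,1-a,1-\pi,1/\rho)$. It also reverses the signs of $\alpha$ and $S$. It therefore suffices to treat $\rho_0>b/a$.

Choose $r>0$ with $b/a<1+1/r<\rho_0$, so that $(r+1)/\rho_0<r$. Let $\phi$ be bounded and continuously differentiable, with $0\le\phi'\le\rho_0-1$ and $\phi(v)=(\rho_0-1)v$ for $|v|\le r+1$. For small $\xi>0$, let $G$ have a bounded, continuous, positive density, with
$$G(0)=\tau,\qquad G(-\xi)\le\xi,\qquad G\big((r+1)/\rho_0\big)\le\tau+\xi,\qquad G(r)\ge1-\xi .$$
With $X_2\ge0$, set
$$q(d,X,U)=V+d\,\phi(V)-X_2\min(V,0)^2,\qquad V=G^{-1}(U).$$
This model is additive and linear at every quantile. It has $\theta^*=0$ and a spread ratio in $[1,\rho_0]$.

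The covariates take four values, which depend on a constant $\gamma>0$ chosen below. In each cell, $(D,Z)$ is independent of $U$ and $P(Z=1)=\pi$.

| Cell $j$ | $(X_1,X_2)$ | $P(Z=1\mid D=0)$ | $P(Z=1\mid D=1)$ |
|---|---|---|---|
| 1 | $(\xi-1,\ \gamma)$ | $0$ | $b$ |
| 2 | $(-\xi,\ 0)$ | $a$ | $1$ |
| 3 | $(r,\ 0)$ | $0$ | $1$ |
| 4 | $(-2,\ \gamma/\xi)$ | $0$ | $1$ |

Cell 1 consists of compliers and always-takers, cell 2 of compliers and never-takers, and the other two cells of compliers only.

Consider the candidate $R'\theta=X_1+D$. Define
$$e_{dj}=P(q(d,X,U)\le X_1+d\mid j)-\tau,\qquad m_j=\sum_dP(D=d\mid j)\,e_{dj},$$
$$\omega_j=m_j^{-1}\sum_dP(D=d,Z=1\mid j)\,e_{dj}.$$
As $\xi\to0$, the four cells behave as follows.

1. Here $e_{11}=G(\xi/\rho_0)-\tau>0$ does not depend on $\gamma$, while $e_{01}\to0$ as $\gamma\to\infty$. Choose $\gamma$ so that $|e_{01}|\le\xi e_{11}$. Then $m_1>0$ for small $\xi$, and $\omega_1\to b$.
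2. Here $e_{02}\to-\tau$ and $e_{12}\to0$. So $m_2<0$ for small $\xi$, and $\omega_2\to a$.
3. Here $e_{03}\to1-\tau$ and $e_{13}\to0$. So $m_3>0$, and $\omega_3\to0$.
4. Here $e_{04}$ and $e_{14}$ are both negative. So $m_4<0$ and $\omega_4\in[0,1]$.

Set $\nu_1=1$ and $\nu_4=-\xi$, so that $\sum_j\nu_jX_{2j}=0$. Let $\nu_2$ and $\nu_3$ solve $\sum_j\nu_j=\sum_j\nu_jX_{1j}=0$. Then $\nu_2\to-(1+1/r)$ and $\nu_3\to1/r$. For small $\xi$, each $\nu_j/m_j$ is positive, and we take the cell probabilities proportional to these numbers.

With these probabilities, player 1's equations hold at the candidate, so its $\beta$ equals $L(1)$. Moreover, $S(1)$ is a positive multiple of
$$\sum_j\nu_j\omega_j\ \to\ b-(1+1/r)a<0 .$$
Fix $\xi$ so small that $S(1)<0$.

For general $\alpha$, let $e_d(X)=P(q(d,X,U)\le X'L(\alpha)+d\alpha\mid X)-\tau$. Player 1's intercept equation gives
$$S(\alpha)=\pi(1-\pi)\,E\big[\kappa(X)\{e_1(X)-e_0(X)\}\big],$$
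where $\kappa(X)>0$ is the complier share. If $\alpha>\sup\phi$, then $e_1>e_0$ and hence $S(\alpha)>0$. So $S$ has a smallest zero $\alpha^\dagger$ in $(1,\infty)$.

Finally, subtracting $D/2$ from $Y$ translates all equilibria by $-1/2$ and leaves the spread ratio unchanged. This makes $\alpha^*$ negative and keeps $\alpha^\dagger$ positive. ∎

**Proof of Corollary 1.** Let $p_z=P(D=1\mid Z=z,X,U)$. Since $p_1-p_0\ge\kappa$, both $p_0/p_1$ and $(1-p_1)/(1-p_0)$ are at most $1-\kappa$. Thus (3.3) holds with $b=1/(2-\kappa)$ and $a=1-b$, and (3.4) is the stated interval. For these values and $\pi=1/2$, the four cells above have complier shares $\kappa,\kappa,1,1$. ∎

**Proof of Proposition 1.** In both cases $\tilde Z\in\mathcal N$. It therefore suffices to show that $E_F[g(\tilde Z)1\{g(D)>0\}]\ge0$ for every affine $g$.

(i) Let $K=k+1$. The barycentric coordinates of $\tilde Z$ are
$$\tilde Z_j=1/K+\lambda\,(1\{Z=j\}-1/K),$$
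and each has mean $1/K$. Let $\kappa_F\ge\kappa$ be the complier share, and let $\nu_i$ be the probability that a noncomplier picks arm $i$. For $i\ne j$,
$$E_F[\tilde Z_j1\{D=i\}]=\frac1K\Big[(1-\kappa_F)\nu_i-\kappa_F\frac{1-\kappa}{\kappa}\Big]\le0 .$$
Let $H$ be the set of arms on which $g>0$. Then $E_F[\tilde Z_j1\{D\in H\}]$ is nonpositive for $j\notin H$ and at least $1/K$ for $j\in H$. Multiplying by the value of $g$ at arm $j$ and summing over $j$ gives the claim.

(ii) Constant $g$ are trivial, so let $g(d)=e'd-t$ with $\max_{z\in B}e'z=1$. Condition on $V$, and put $y=t-e'V\ge t-1/k$. The event $g(D)>0$ is then $\{e'Z>y\}$, which is null if $y\ge1$. If $y<-1$, then $t<0=E[e'\tilde Z]$, as required.

Suppose that $-1\le y<1$. Minkowski's inequality states that the centroid of a convex body in $\mathbb R^k$ lies at least a fraction $1/(k+1)$ of the corresponding width from each supporting hyperplane (Bonnesen and Fenchel, 1934). Applied to $B\cap\{e'z\ge y\}$, it gives
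$$E[e'\tilde Z\mid e'Z>y]\ge\frac{k+1}{k}\Big(y+\frac{1-y}{k+1}\Big)=y+\frac1k\ge t .\qquad∎$$

## Appendix B. Proof of the Result in Section 4

**Proof of Theorem 4.** (i) Let $t=\alpha-\alpha^*>0$. The case $t<0$ follows on replacing $(Y,U,\tau)$ by $(-Y,1-U,1-\tau)$. By (3.2), $\Gamma(\alpha,0)=S(\alpha)>0$, so $M(\alpha)<\alpha$. We show that $\Gamma(\alpha,-t)\le0$, which means that $M(\alpha)\ge\alpha^*$.

Let $\delta_0=X'(L(\alpha)-\beta^*)$, and define $s$ and $\varepsilon$ as in the proof of Theorem 1. Set
$$\Delta=1\{\varepsilon\le\delta_0+tD\}-1\{U\le\tau\},\qquad\Delta_1=1\{\varepsilon\le\delta_0-ct\}-1\{U\le\tau\}.$$
Then $\Gamma(\alpha,-t)=E[Z\Delta_1]$. The variable $\ell=\underline\pi(1+\delta_0/t)$ is linear in $X$, so player 1's equations give $E[\ell\Delta]=0$. It therefore suffices to prove
$$E[Z\Delta_1\mid X,U]\le E[\ell\Delta\mid X,U]. \tag{B.1}$$

Suppose that $U>\tau$, so that $\varepsilon>0$ and $\Delta,\Delta_1\in\{0,1\}$. If $\Delta=1$, then $\delta_0>-t$ and $\ell>0$. If $\Delta_1=1$, then $\Delta=1$ and $\delta_0>ct$, so $\ell\ge\underline\pi(1+c)\ge1\ge Z$. Thus $Z\Delta_1\le\ell\Delta$.

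Suppose that $U<\tau$, so that $\Delta,\Delta_1\in\{0,-1\}$. The left side of (B.1) is nonpositive. The right side can be negative only if $\ell>0$ and $s(d)>\delta_0+td$ for some $d\in[0,1]$. In that case $-t<\delta_0<s(d)<0$, and so $\ell<\underline\pi$. For every $d'\in[0,1]$ we then have
$$s(d')\ge\bar\rho\,s(d)>\bar\rho\,\delta_0\ge\delta_0-ct .$$
Hence $\Delta_1=-1$ for every value of $D$. The left side of (B.1) equals $-E[Z\mid X]\le-\underline\pi$, while the right side is at least $-\ell$. This proves (B.1).

The iterates are therefore monotone and bounded. By continuity of $\Gamma$, their limit is a zero of $S$, and so it equals $\alpha^*$.

(ii) We treat $\rho_0>b/a$, before the final translation; the other case is the same with the inequalities reversed. On $[1,\alpha^\dagger)$ we have $-C(\alpha^\dagger-\alpha)\le S(\alpha)<0$ for some constant $C$.

Let $\Gamma_0(\alpha,y)$ denote $\Gamma(\alpha,y)$ with $(D+c)y$ replaced by $y$. Choose $\bar y>0$ such that $\Gamma_0(\cdot,\bar y)>0$ on $[1,\alpha^\dagger]$. Let $c_0>0$ be the minimum of $\partial_y\Gamma_0$ on $[1,\alpha^\dagger]\times[0,\bar y]$.

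For $y=\alpha^\dagger-\alpha$ we have $\Gamma(\alpha,y)\ge\Gamma_0(\alpha,cy)$. The right side is positive if $cy\ge\bar y$, and it is at least $(c_0c-C)y$ otherwise. Thus, for $c\ge C/c_0$,
$$\alpha<M(\alpha)\le\alpha^\dagger\qquad\text{on }[1,\alpha^\dagger).$$
Iterates started in this interval increase to $\alpha^\dagger$. ∎

## Appendix C. Proof of the Result in Section 5

**Proof of Theorem 5.** Write $\varphi(r)=\min(r,r^2)$.

*Step 1: a quantitative version of (3.1).* Apply (A.1) with $T=\Lambda\bar Z-\epsilon\bar D$. By Assumption 4, with $\mathbf A$ as in (A.2),
$$h'\mathbf A\Psi(\theta^*+h)\ge\epsilon E[R'h\,\Delta]=\epsilon E\Big[R'h\int_0^{R'h}f(y)\,dy\Big].$$
The matrix $E[f(R'h)RR']$ is positive definite and continuous in $h$. The right side is therefore at least $c_1\|h\|^2$ for $\|h\|\le1$ and some $c_1>0$. After division by $\|h\|$, it is nondecreasing along rays. Hence
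$$h'\mathbf A\Psi(\theta^*+h)\ge c_1\varphi(\|h\|)\qquad\text{for all }h. \tag{C.1}$$
Letting $h\to0$ gives $h'\mathbf AJh\ge c_1\|h\|^2$. In particular, $J$ is nonsingular.

*Step 2: a sample version.* Put $\theta^\circ=\theta^*-J^{-1}\Psi_N(\theta^*)$. By the central limit theorem, $\theta^\circ$ has the stated limit distribution. Write $r=\|\theta-\theta^\circ\|$.

The coordinates of the moment functions form bounded VC classes, which are Donsker (van der Vaart and Wellner, 1996, Sections 2.5–2.6). The map $\Psi$ is Lipschitz and continuously differentiable. Therefore $\sup_\theta\|\Psi_N-\Psi\|=O_p(N^{-1/2})$ and, for each fixed $K$,
$$\sup_{r\le KN^{-1/2}}\|\Psi_N(\theta)-J(\theta-\theta^\circ)\|=o_p(N^{-1/2}). \tag{C.2}$$
We claim that, for each $\eta>0$, with probability approaching one,
$$(\theta-\theta^\circ)'\mathbf A\Psi_N(\theta)\ge\tfrac18c_1\varphi(r)\qquad\text{whenever }r\ge\eta N^{-1/2}. \tag{C.3}$$
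For $r\le KN^{-1/2}$, this follows from (C.2) and Step 1.

For larger $r$, work on the event that $\|\theta^\circ-\theta^*\|$ and $\sup_\theta\|\Psi_N-\Psi\|$ are both at most $K_0N^{-1/2}$. Its probability is arbitrarily close to one for large $K_0$. If $K\ge2K_0$, then $r/2\le\|\theta-\theta^*\|\le2r$. By (C.1) and the Lipschitz property, the left side of (C.3) is then at least
$$\tfrac14c_1\varphi(r)-CK_0N^{-1/2}r$$
for a constant $C$. Taking $K$ and then $N$ large proves the claim.

*Step 3: profiling.* Because $Y$ has a conditional density, almost surely no $\theta$ produces more than $\dim\theta$ zero residuals. By the QR subgradient condition, the first block of $\Psi_N(\hat L(\alpha),\alpha)$ is then $O(1/N)$, uniformly in $\alpha$. Combining this with (A.2) and (C.3), we obtain, with probability approaching one,
$$(\alpha-\alpha^\circ)'(A\otimes I)S_N(\alpha)\ge\tfrac1{16}c_1\varphi(r) \tag{C.4}$$
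whenever $\theta=(\hat L(\alpha),\alpha)$ has $r\ge\eta N^{-1/2}$.

*Step 4: the volume bound.* Suppose that every point queried by the algorithm has $r\ge\eta N^{-1/2}$. By (C.4), the algorithm does not stop early. Since $S_N$ is bounded, every cut retains the ball of radius $c_2\eta^2/N$ about $\alpha^\circ$, for a constant $c_2>0$. This ball lies in $\mathcal E_1$ with probability approaching one.

Each central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2(p+1))}$ (Grötschel, Lovász and Schrijver, 1993, Chapter 3). Comparing volumes gives
$$(c_2\eta^2N^{-2})^p\le N^{-5p/2},$$
which is false for large $N$. So, with probability approaching one, some queried point has $r<\eta N^{-1/2}$.

By (C.2), that point has $\|S_N\|\le(\|J\|+1)\eta N^{-1/2}$. Since $\eta$ is arbitrary, the selection rule and Step 3 give $\Psi_N(\hat\theta)=o_p(N^{-1/2})$. Finally, (C.3) and the Cauchy–Schwarz inequality give $\hat\theta-\theta^\circ=o_p(N^{-1/2})$. ∎
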